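\documentclass{amsart}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\def\dd{{\rm d}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Bidding games without increasing differences]{Bidding games without increasing differences: a sharp condition for convergence to a unique equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 91B26; Secondary 91A26, 91A27}
\keywords{Bayesian games, Bidding games, Price competition, Gradient dynamics, Electricity markets.}

\begin{abstract}
We study Bayesian bidding games with compact intervals of positive bids and Lipschitz marginal profits. We give a condition on each seller's demand under which, for all beliefs, the equilibrium is unique and the projected gradient dynamic converges to it exponentially from every starting point. The condition requires neither increasing differences, scale invariance nor concavity, and it holds under the joint uniqueness and convergence hypotheses of Heymann and Jofr\'e. It is necessary, seller by seller, up to boundary cases: a $C^2$ seller with concave profit who strictly violates it at interior bids can be embedded in a game with two equilibria. For the two-node electricity market with moderate losses and loose bid limits, we find the exact cost spread up to which the equilibrium is unique for all priors, correlated ones included.
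\end{abstract}

\maketitle

\section{Introduction}

Sellers with private costs post prices, and a market turns those prices into quantities. For such a model to make a prediction, it should have one equilibrium, and a simple adjustment of the bids should find it. Which demand functions guarantee this? Must a higher bid by one seller always push the others up? How much does the answer depend on what the sellers believe?

Heymann and Jofr\'e \cite{HJ} obtain uniqueness and convergence when payoffs have strictly increasing differences and demand is invariant under a common scaling of the bids. Their uniqueness theorem has three further hypotheses, all bearing on the unknown equilibria. Their convergence theorem needs concave profits and an interior equilibrium, starts from truthful bids, and gives no rate. They suggest that weaker assumptions may be enough. We determine how far the assumptions can be weakened, after recalling the related work.

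\textbf{Complementarities.}
Vives \cite{Vives} and Van Zandt and Vives \cite{VZV} construct extremal equilibria of Bayesian games with complementarities. Under complete information, Milgrom and Roberts \cite{MR} prove uniqueness in several pricing games by combining complementarity with a dominant diagonal, in some cases in logarithmic prices.

\textbf{Contraction and concave games.}
The link between diagonal dominance, uniqueness and stability goes back to Gabay and Moulin \cite{GM} and Moulin \cite{Moulin}, from whom we take the idea of requiring dominance only where the first-order condition holds. Weinstein and Yildiz \cite{WY} study games in which best replies to beliefs are contractions, and Mathevet \cite{Mathevet} uses contraction in global games. The closest recent theorem is that of Su and Xu \cite[Theorem 4.1]{SX}. It gives a unique Bayesian equilibrium when payoffs are strongly concave and the smallest own curvatures dominate the largest cross effects. Ui \cite{Ui} assumes instead a monotone payoff gradient. The last two results allow more general payoffs than ours, but both need concavity.

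\textbf{Dynamics.}
Ghosh \cite{Ghosh} gives convergence conditions, several of them sharp, for continuous best-reply dynamics in concave games. Bichler, Hierhager and H\"ohener \cite{BHH} prove convergence of symmetric gradient play in first-price auctions and related Bayesian games. Demand in those auctions is discontinuous, so they lie outside our class.

\textbf{Contributions.}
For Lipschitz marginal profits, we replace the hypotheses of \cite{HJ} by one condition on the primitives, which is tested on two rival bid profiles at a time. It gives existence, uniqueness and global exponential convergence, with constants that do not depend on beliefs (Theorems \ref{th:unique} and \ref{th:dynamic}). Increasing differences and scale invariance imply it (Theorem \ref{th:ID}).

We then prove a converse (Theorem \ref{th:necessary}). If a $C^2$ seller strictly violates the condition at interior bids, global convergence fails in a game made of two copies of that seller and of scale-invariant sellers with increasing differences. Uniqueness fails as well if the seller's profit is concave. This is a maximal domain theorem, in the spirit of Gul and Stacchetti \cite{GS} and of converse small-gain theorems in control \cite{DO}.

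There are two applications. The first is CES demand with revenue shares at most $2/3$, where increasing differences and concavity can both fail. The second is the electricity market of \cite{HJ}, corner solutions included. For moderate losses and loose bid limits, its equilibrium is unique for all beliefs exactly when truthful bids cannot produce a corner.

The results are stated in \S\ref{sec:game} and applied in \S\ref{sec:appli}. Uniqueness is proved in \S\ref{sec:unique}, the converse in \S\ref{sec:necessary}, and convergence in \S\ref{sec:dynamic}.

\section{The game and the main results}\label{sec:game}

\subsection{The game}
There are $n$ sellers. Seller $i$ bids in a nondegenerate compact interval $\B^i\subset[b_*,b^*]$, with $b_*>0$. Its cost lies in a compact interval $\T^i\subset(0,\infty)$. Its demand is a \emph{kernel} $K^i:\B=\prod_j\B^j\to\mathbb R$. We write $b$ for its own bid and $y\in\B^{-i}$ for the rival bids, and we often drop the index $i$. Subscripts $b$ and $y^j$ denote partial derivatives. The profit and the marginal profit are
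\[
\pi(b,y,c)=(b-c)K(b,y),\qquad V(b,y,c)=K(b,y)+(b-c)K_b(b,y).
\]

An \emph{information structure} gives each seller a measurable space of types $\Theta^i$. Each type $\theta$ has a cost $c^i(\theta)\in\T^i$ and a belief $p^i(\cdot\mid\theta)$ on $\Theta^{-i}$, both measurable in $\theta$. We assume neither independence nor a common prior. A strategy is a measurable map $\sigma^i:\Theta^i\to\B^i$. A profile is a \emph{pure Nash equilibrium} if every type maximizes its expected profit.

\subsection{Definitions}
For positive vectors, let $\Delta(y,y')=\max_j|\log(y'^j/y^j)|$. For profiles, let $\Delta(\sigma,\sigma')=\sup_{i,\theta}\Delta(\sigma^i(\theta),\sigma'^i(\theta))$. This is Thompson's metric \cite{Thompson}, and the set of profiles is complete for it. We write $z^\pm=\max(\pm z,0)$.

\begin{definition}[Stationary bid]
A bid $b$ is stationary for the cost $c$ against a random vector $Y\in\B^{-i}$ if $(b'-b)\,\E V(b,Y,c)\le0$ for all $b'\in\B^i$.
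\end{definition}

Every best reply is stationary.

\begin{definition}[Gradient dynamic]
Let
\[
v^i_\sigma(\theta)=\int V^i\big(\sigma^i(\theta),\sigma^{-i}(\theta^{-i}),c^i(\theta)\big)\,p^i(\dd\theta^{-i}\mid\theta).
\]
A family of profiles $(\sigma_t)_{t\ge0}$ solves the gradient dynamic if each $t\mapsto\sigma^i_t(\theta)$ is locally absolutely continuous and, for almost every $t$,
\begin{equation}\label{eq:flow}
\partial_t\sigma^i_t(\theta)\in v^i_{\sigma_t}(\theta)-N_{\B^i}\big(\sigma^i_t(\theta)\big).
\end{equation}
\end{definition}

The normal cone $N_{\B^i}$ only stops bids at the ends of $\B^i$. Away from the ends, \eqref{eq:flow} is the dynamic of \cite{HJ}.

\begin{assumption}[Regularity]\label{as:reg}
Each $K^i$ and each $K^i_b$ is Lipschitz on $\B$.
\end{assumption}

For a $C^2$ kernel, set
\begin{equation}\label{eq:D}
D(b,y,c)=-b\,V_b(b,y,c)-\sum_{j\ne i}y^j\,|V_{y^j}(b,y,c)|.
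\end{equation}
In general, call an interior point of $\B$ \emph{regular} if $K$ and $K_b$ are differentiable there. Almost every point is regular. We define $D$ on all of $\B$ as the lower semicontinuous envelope of the values of \eqref{eq:D} at regular points. It is bounded and uniformly Lipschitz in $c$, hence jointly lower semicontinuous.

\begin{assumption}[Conditional dominance]\label{as:dom}
For every seller, every $(b,c)\in\B^i\times\T^i$ and all $y,y'\in\B^{-i}$, omitting the arguments $b$ and $c$,
\begin{align}
V(y)=0\ &\Longrightarrow\ D(y)>0,\label{eq:D1}\\
V(y)<0<V(y')\ &\Longrightarrow\ V(y')D(y)-V(y)D(y')>0.\label{eq:D2}
\end{align}
\end{assumption}

Diagonal dominance in logarithmic bids would require $D>0$ everywhere. Assumption \ref{as:dom} allows both $D<0$ and $V_b>0$.

If $K$ is homogeneous of degree $k$, then so is $V$ in $(b,y,c)$. Euler's identity $bV_b+\sum_jy^jV_{y^j}-cK_b=kV$ then turns the right-hand side of \eqref{eq:D} into
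\begin{equation}\label{eq:euler}
-cK_b-kV-2\sum_{j\neq i}y^j\,(V_{y^j})^-.
\end{equation}

For comparison, we name three hypotheses of \cite{HJ}.
\begin{itemize}
\item[(H0)] Types are costs, beliefs do not depend on one's own type, and $\T^i$ is a nondegenerate subinterval of $\B^i$. Each kernel is continuous, nonnegative, nonincreasing in $b$ and nondecreasing in $y$. Each profit has strictly increasing differences in $(b,y)$.
\item[(H1)] The kernels are homogeneous of degree zero.
\item[(H2)] Against any equilibrium, if $c\in\T^i$ and $0<c'<c$, every best reply for $c'$ is strictly below every best reply for $c$.
\end{itemize}
Hypothesis (H0) holds throughout \cite{HJ}, while (H1) and (H2) are the first two of the four conditions in \cite[Theorem 2]{HJ}.

\subsection{Main results}
The constants $q$, $\gamma$ and $h_0$ below depend only on the kernels and on the intervals $\B^i$ and $\T^i$.

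\begin{theorem}[Existence and uniqueness]\label{th:unique}
Under Assumptions \ref{as:reg} and \ref{as:dom}, there is $q<1$ such that, for every information structure, the best reply is single-valued and is a $q$-contraction for $\Delta$. The game has exactly one pure Nash equilibrium $\sigma_*$, and no other equilibrium in mixed strategies.
\end{theorem}

\begin{theorem}[Global convergence]\label{th:dynamic}
Under Assumptions \ref{as:reg} and \ref{as:dom}, there are $\gamma,h_0>0$ such that the following holds for every information structure.
\begin{itemize}
\item[(a)] From every profile $\sigma_0$, the dynamic \eqref{eq:flow} has a unique solution, and
\[
\Delta(\sigma_t,\sigma_*)\le e^{-\gamma t}\Delta(\sigma_0,\sigma_*).
\]
\item[(b)] For $0<h\le h_0$ and any profile $\sigma$, the pointwise projection $\sigma^+$ of $\sigma+hv_\sigma$ on the bid intervals satisfies $\Delta(\sigma^+,\sigma_*)\le(1-h\gamma)\Delta(\sigma,\sigma_*)$.
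\end{itemize}
\end{theorem}

\begin{theorem}[Games with increasing differences]\label{th:ID}\
\begin{itemize}
\item[(a)] Suppose that Assumption \ref{as:reg} holds and that, for each seller, $K$ is homogeneous of some degree, $K\ge0\ge K_b$, the functions $K$ and $K_b$ have no common zero, and $V$ is nondecreasing in $y$. Then Assumption \ref{as:dom} holds.
\item[(b)] If {\rm(H0)} and {\rm(H1)} hold, and $V$ exists and is uniformly Lipschitz in $b$, then Assumptions \ref{as:reg} and \ref{as:dom} hold.
\item[(c)] Without any smoothness, {\rm(H0)}, {\rm(H1)} and {\rm(H2)} imply that there is at most one pure Nash equilibrium.
\end{itemize}
\end{theorem}

The Lipschitz hypothesis in (b) is part of \cite[Theorem 3]{HJ}. So Theorems \ref{th:unique} and \ref{th:dynamic} cover every game to which the uniqueness and convergence theorems of \cite{HJ} both apply. Part (c) shows that the last two conditions of \cite[Theorem 2]{HJ} are superfluous even for kernels with kinks.

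Call a seller \emph{standard} if its kernel is positive, $C^2$, homogeneous of degree zero and decreasing in its own bid, and if $K$ and $V$ are strictly increasing in each rival bid on which $K$ depends. Its costs need not lie in its bid interval. Standard sellers satisfy both assumptions, by Theorem \ref{th:ID}(a).

\begin{theorem}[Necessity]\label{th:necessary}
Consider a seller with $m$ rivals and a $C^2$ kernel. Suppose that, for one of its costs and for some interior bids, the premise of \eqref{eq:D1} or \eqref{eq:D2} holds while the expression in the conclusion is negative. Then there is a game made of two copies of this seller and $2m$ standard sellers in which \eqref{eq:flow} has two distinct rest points. The game has a common prior on finitely many types, which are independent if $m=1$. If the seller's profit is concave in $b$, both rest points are pure Nash equilibria.
\end{theorem}

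Thus, apart from equalities and boundary bids, no condition imposed on each $C^2$ seller separately can admit the standard sellers, ensure global convergence, and be weaker than Assumption \ref{as:dom}.

For instance, take $K=1+(y/b)^2$ with $b\in[1,3]$, $y\in[1,6]$ and $c=1$. The kernel is monotone and scale invariant, and the profit is concave. Yet $V=0$ and $D<0$ at $(b,y)=(8/3,16/3)$. So increasing differences cannot simply be deleted from Theorem \ref{th:ID}(a).

\section{Applications}\label{sec:appli}

We use Lemma \ref{lem:mean} below: Assumption \ref{as:dom} holds if and only if $\E V=0$ implies $\E D>0$ for every random vector of rival bids.

\subsection{CES demand}
Let $\lambda>0$, $a_0\ge0$, $a_1,\dots,a_n>0$ and
\[
K^i=\frac{a_i\,(b^i)^{-\lambda-1}}{a_0+\sum_{j=1}^na_j\,(b^j)^{-\lambda}}.
\]
Then $b^iK^i$ is the revenue share of seller $i$. Bounds on shares play a similar role for mixed logit demand under complete information in \cite{AAF}.

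\begin{corollary}\label{cor:CES}
If no revenue share exceeds $2/3$ on $\B$, then Theorems \ref{th:unique} and \ref{th:dynamic} apply.
\end{corollary}

\begin{proof}
Put $w=1-bK\in[1/3,1]$, $\ell=1-c/b$ and $Z=1-\ell+\ell\lambda(1-2w)$. Differentiation gives $V=K(1-\ell-\ell\lambda w)$ and
\[
y^jV_{y^j}=\lambda\,(y^jK^j)\,KZ,\qquad -bV_b=V+(1-\ell)K(1+\lambda w)+\lambda wKZ .
\]
The rival shares sum to at most $w$, so
\[
D\ge V+K\big[(1-\ell)(1+\lambda w)-2\lambda wZ^-\big].
\]
Suppose $\E V=0$, and let $\bar w=\E[Kw]/\E K$. Then $1-\ell=\ell\lambda\bar w$. Hence $\ell>0$ and $Z^-=\ell\lambda(2w-1-\bar w)^+$. The function $w\mapsto w(2w-1-\bar w)^+$ is convex on $[1/3,1]$, so it lies below its chord $\frac12(3w-1)(1-\bar w)$. Therefore
\[
\frac{\E D}{\ell\lambda\,\E K}\ge\bar w+\lambda\big(\bar w^2-(3\bar w-1)(1-\bar w)\big)=\bar w+\lambda(2\bar w-1)^2>0.\qedhere
\]
\end{proof}

The hypothesis holds if $a_i(\min\B^i)^{-\lambda}\le2a_0$ for all $i$, whatever the costs and the bid caps. For large $b$ we have $Z<0$ and the profit is convex. With high caps, these games therefore have neither increasing differences nor concave payoffs.

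\subsection{The electricity market}
In the example of \cite[\S3]{HJ}, two producers face a demand $d$ at each of two nodes. The nodes are joined by a line with loss coefficient $r$, where $0<rd<1/2$. Set
\[
M=\frac1{1-2rd},\qquad\Lambda=2\sqrt M-1\in(1,M),\qquad s=\frac y{b+y}.
\]
For $1/\Lambda\le b/y\le\Lambda$, the kernel given there can be rewritten as
\[
F(b,y)=\frac2r\Big(s^2-\frac1{4M}\Big).
\]
It extends continuously by the \emph{corner} values: $0$ for $b>\Lambda y$, and a positive constant for $b<y/\Lambda$. Costs lie in $[c_*,c^*]$, with $c_*<c^*$, and bids lie in $[b_*,b^*]$.

\begin{theorem}[Exact threshold]\label{th:elec}
Assume $b_*\le c_*$ and $b^*>Mc^*$.
\begin{itemize}
\item[(a)] Let $c^*/c_*\le\Lambda$, and suppose that $rd\le3/8$ or $c^*/c_*\le2$. For every information structure there is exactly one pure Nash equilibrium. From truthful bids, \eqref{eq:flow} has exactly one solution that avoids the corners, and it converges exponentially to the equilibrium.
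\item[(b)] Let $c^*/c_*>\Lambda$. There is a symmetric common prior, with two costs per producer and positive probability on all four pairs, for which there are two pure Nash equilibria.
\end{itemize}
In particular, for $rd\le3/8$, the equilibrium is unique for all information structures if and only if $c^*/c_*\le\Lambda$.
\end{theorem}

\begin{proof}
We drop the factor $2/r$, which only rescales time, and put $\ell=1-c/b$. Between the corners,
\[
V=s^2g(s,\ell),\qquad g(s,\ell)=1-\frac1{4Ms^2}-2\ell(1-s).
\]
The function $g$ decreases in $\ell$, increases in $s$ when $\ell\ge0$, and satisfies $g(\frac12,\ell)=c/b-1/M$. Moreover, by \eqref{eq:euler},
\begin{equation}\label{eq:elecD}
\begin{aligned}
yV_y&=2s^2(1-s)\big(1-\ell(2-3s)\big),\\
D&=2s^2(1-s)\min\{1-\ell,\ 3-\ell(5-6s)\}.
\end{aligned}
\end{equation}
Steps 1--3 prove (a), and Steps 4--5 prove (b).

\emph{Step 1: reduction to $J=[Mc_*,Mc^*]$.}
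Let $b_*\le a<Mc_*$. For small $\epsilon>0$, we have $g>0$ whenever $b\le a+\epsilon$ and $y\ge a$. Profit against such $y$ is then strictly increasing on $[b_*,a+\epsilon]$. So $a$ is not the infimum of the bids of an equilibrium.

Against bids of at least $Mc_*$, every type earns a positive profit by bidding $Mc_*>c^*$. Let $Mc^*<a\le b^*$. For small $\epsilon>0$, we have $b>y/\Lambda$ and $g<0$ whenever $b\ge a-\epsilon$ and $y\le a$. On $[a-\epsilon,b^*]$, profit against such $y$ decreases strictly until it reaches zero, where it stays. A bid above $a-\epsilon$ with positive expected profit is thus worse than $a-\epsilon$. So $a$ is not the supremum of the bids of an equilibrium.

With $a$ an endpoint of $J$ and $\epsilon=0$, the same arguments show that all best replies to a $J$-valued profile lie in $J$. The equilibria are therefore exactly those of the game restricted to $J$, in which $K=F$.

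\emph{Step 2: Assumption \ref{as:dom} holds on $J$.}
We prove the stronger statement
\begin{equation}\label{eq:either}
V(b,y',c)<0\quad\text{or}\quad D(b,y,c)>0,\qquad\text{for all }b,y,y'\in J,\ c\in[c_*,c^*].
\end{equation}
Let $\beta=b/(Mc_*)$. Then $0<\ell\le1-1/(M\beta)$ and $5-6s\le(5\beta-1)/(1+\beta)$. By \eqref{eq:elecD}, $D>0$ as soon as $\ell(5\beta-1)/(1+\beta)<3$. This holds for $\beta\le2$.

If $\beta>2$, then $rd\le3/8$, so $M\le4$ and $c^*/c_*\le3$. For $\beta\le5/2$, the product is at most $\frac9{10}\cdot\frac{23}7<3$. Let $\beta\ge5/2$ and suppose $V(b,y',c)\ge0$. Since $y'/(b+y')\le3/(3+\beta)$,
\[
0\le g\Big(\frac3{3+\beta},\ell\Big)\le1-\frac{(3+\beta)^2}{144}-\frac{2\beta\ell}{3+\beta}\le\frac{455}{576}-\frac{2\beta\ell}{3+\beta}.
\]
Consequently
\[
\ell\,\frac{5\beta-1}{1+\beta}\le\frac{455}{576}\Big(\frac52+\frac{9\beta-3}{2\beta(1+\beta)}\Big)\le\frac{455}{576}\Big(\frac52+\frac97\Big)=\frac{24115}{8064}<3.
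\]
This proves \eqref{eq:either}, and Theorem \ref{th:unique} gives a unique equilibrium $\sigma_*$.

\emph{Step 3: convergence.}
By compactness, \eqref{eq:either} holds for the smooth kernel $F$ on a compact interval $J'$ whose interior contains $J$. Against bids in $J$, we have $V\ge0$ at $\min J$ and $V\le0$ at $\max J$. Hence $v_{\sigma_*}=0$. By Lemma \ref{lem:BR}, $\sigma_*$ is also the equilibrium of the game with kernel $F$ on $J'$.

Let $\sigma_t$ solve \eqref{eq:flow} for the kernel $F$ on $[b_*,b^*]$, from truthful bids. It exists and is unique by Lemma \ref{lem:flow}. The solution of $\dot x=\frac14(c/x-1/M)$, $x(0)=c$, has the form $c\,u(t/c)$, where $u$ increases strictly from $1$ to $M$. Denote it by $\underline x$ for $c=c_*$ and by $\bar x$ for $c=c^*$. The properties of $g$ give, for $y\in[\underline x,\bar x]$ and every cost $c$,
\[
V(\underline x,y,c)\ge\dot{\underline x},\qquad V(\bar x,y,c)\le\dot{\bar x}.
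\]
Let $R(t)$ be the supremum of the distances from the bids of $\sigma_t$ to $[\underline x(t),\bar x(t)]$. Since $V$ is Lipschitz, $R(t)\le C\int_0^tR$ for a constant $C$. Gronwall's lemma gives $R=0$.

For $t>0$ we have $\bar x/\underline x<c^*/c_*\le\Lambda$. So $\sigma_t$ avoids the corners and solves the dynamic of the true kernel. Any other solution avoiding the corners solves the dynamic of $F$, and hence equals $\sigma_t$. Finally, $\sigma_t$ eventually stays in $J'$, where Theorem \ref{th:dynamic} applies.

\emph{Step 4: a type with two best replies.}
Assume now $c^*/c_*>\Lambda$. We use the following fact.
\begin{itemize}
\item[$(*)$] Let $c\in[c_*,c^*]$, and let $I$ be a small enough compact interval with $Mc$ in its interior. Then $V_b<0<V_y$ on $I^2$. For $y\in I$, the profit $\pi(\cdot,y,c)$ has a unique global maximizer, which is interior to $I$.
\end{itemize}
The signs follow from \eqref{eq:elecD} at $s=1/2$. They give $V(\min I,y,c)>0>V(\max I,y,c)$, by comparison with the diagonal. The profit is single-peaked on $b\ge c$, because $g$ decreases in $b$ there. This proves $(*)$.

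Put $H=Mc^*$ and fix such an interval $I\subset(H/\Lambda,b^*)$ for the cost $c^*$. Suppose the high type, of cost $c^*$, assigns probability $p$ to a low rival. If low and high rivals bid $z_0$ and $z$, its payoff is
\[
\Phi(b)=(1-p)\,\pi(b,z,c^*)+p\,\pi(b,z_0,c^*).
\]
There is $p_0\in(0,1)$ such that, for $p\le p_0$, $z\in I$ and every $z_0$:
\begin{itemize}
\item all maximizers of $\Phi$ are interior to $I$;
\item $\Phi$ is strictly concave on each subinterval of $I$ that avoids $\Lambda z_0$.
\end{itemize}
For the second point, note that the other kink, at $z_0/\Lambda$, is concave when the bid exceeds the cost.

For $(z_0,z,p)=(H/\Lambda,H,p_0)$, the left derivative of $\Phi$ at $H$ is negative, so $H$ is not a maximizer. This remains true for $z_0=L$ slightly below $H/\Lambda$. Choose $L$ so that $\Lambda L$ is interior to $I$ and $L/M>c_*$. The low type has cost $L/M$.

Take $(z_0,z)=(L,H)$. On $b\ge\Lambda L$, the only maximizer of $\Phi$ is $H$. So $\Gamma(p)=\max_{b\le\Lambda L}\Phi(b)-\Phi(H)$ satisfies $\Gamma(0)<0<\Gamma(p_0)$. At the smallest zero $p^*$ of $\Gamma$, the payoff $\Phi$ has a second global maximizer $b_1<\Lambda L$.

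\emph{Step 5: two equilibria.}
Let $z_0=L$ and $p=p^*$. Since $V_y>0$ on $I^2$, all maximizers are at most $b_1$ when $z\in I$ and $z<H$. Fix $I_1=[\min I,b_2]$ with $b_1<b_2<\Lambda L$. For $z\in I_1$, all maximizers are then interior to $I_1$. By compactness, this persists for some $p\in(0,p^*)$, which we fix.

Now $\Gamma(p)<0$. So, for $z$ in a small compact interval $I_2\subset I\cap(\Lambda L,\infty)$ around $H$, all maximizers exceed $\Lambda L$. By $(*)$ they are interior to $I_2$. The conclusions for $I_1$ and $I_2$ persist for $z_0$ in a small compact interval $I_0$ around $L$. We choose $I_0$ so that $(*)$ holds for the low cost and $\Lambda I_0$ lies strictly between $I_1$ and $I_2$.

Let the low type assign a small probability $p'>0$ to a high rival. For $z_0\in I_0$ and $z\in I$, its maximizers lie in $I_0$. Its payoff is strictly concave there, since the only possible kink, at $z/\Lambda$, is concave.

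The best reply is thus a continuous self-map of each of the disjoint rectangles $I_0\times I_1$ and $I_0\times I_2$. Brouwer's theorem gives a symmetric equilibrium in each. These beliefs come from the prior whose weights are proportional to $1$ on each mixed pair, $(1-p)/p$ on the high pair and $(1-p')/p'$ on the low pair.
\end{proof}

The corners cannot be assumed away. In this market, (H0) forces $b^*\le\Lambda b_*$, since otherwise $K$ vanishes on an open set. It also forces $b_*\le c_*$. Then $b^*<Mc_*$, and the first argument of Step 1 shows that every type bids $b^*$ in equilibrium. So the equilibria of Theorem \ref{th:elec} are out of reach of the theorems of \cite{HJ}.

\section{Existence and uniqueness of the Nash equilibrium}\label{sec:unique}

\subsection{Preliminary results}
Assumption \ref{as:reg} is in force in this subsection. The reduction to two-point laws in the first lemma is a classical device in the economics of risk; see \cite{GK} and, for a related aggregation result, \cite{QS}.

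\begin{lemma}\label{lem:mean}
Assumption \ref{as:dom} holds if and only if, for every seller, all $b,c$ and every random $Y\in\B^{-i}$,
\[
\E V(b,Y,c)=0\ \Longrightarrow\ \E D(b,Y,c)>0.
\]
In that case there is $\eta>0$ such that $|\E V(b,Y,c)|\le\eta$ always implies $\E D(b,Y,c)\ge2\eta$.
\end{lemma}

\begin{proof}
Conditions \eqref{eq:D1} and \eqref{eq:D2} are instances of the implication for laws with one and two atoms. Conversely, assume them, and let $Y$ have law $\nu$ with $\E V^+=\E V^-=a$. If $a=0$, use \eqref{eq:D1}. Otherwise, integrate \eqref{eq:D2} against $\nu\otimes\nu$ over $\{V<0\}\times\{V>0\}$. This gives $a\int_{\{V\ne0\}}D\,\dd\nu>0$, and \eqref{eq:D1} handles $\{V=0\}$.

If no $\eta$ existed, some seller would have a sequence $(b_k,c_k,\nu_k)$ with $\E V\to0$ and $\limsup\E D\le0$. Extract a subsequence along which $b_k$ and $c_k$ converge and $\nu_k$ converges weakly. The function $V$ is continuous, and $D$ is bounded and lower semicontinuous. So the limit satisfies $\E V=0$ and $\E D\le0$, a contradiction.
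\end{proof}

\begin{lemma}\label{lem:key}
Under Assumption \ref{as:dom}, there are $q\in(0,1)$ and $\mu>0$ with the following property. Let $Y,Y'\in\B^{-i}$ be random vectors with $\Delta(Y,Y')\le\rho$ almost surely. Let $b,b'\in\B^i$ satisfy $\delta:=\Delta(b,b')>q\rho$, and put $\varsigma=\sign(b'-b)$. Then, for every $c\in\T^i$,
\[
\varsigma\,\E V(b,Y,c)\le0\ \Longrightarrow\ \varsigma\,\E V(b',Y',c)\le-\mu\delta .
\]
\end{lemma}

\begin{proof}
Let $G$ bound $\sum_jy^j|V_{y^j}|$ for all sellers and costs, and choose $q<1$ with $(1/q-1)G\le\eta$. Join $(b,y)$ to $(b',y')$ by the path $z_t$, $t\in[0,1]$, that is affine in logarithmic coordinates. If $z_t$ is regular, then
\begin{equation}\label{eq:path}
\begin{aligned}
\frac{\dd}{\dd t}\,\varsigma V(z_t,c)&\le\Big(\delta\,bV_b\Big)(z_t,c)+\Delta(y,y')\Big(\sum_jy^j|V_{y^j}|\Big)(z_t,c)\\
&\le-\delta D(z_t,c)+\big(\Delta(y,y')-\delta\big)^+G.
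\end{aligned}
\end{equation}
By Fubini's theorem, for almost every pair of endpoints, almost every $z_t$ is regular. For those endpoints, the bound by the last line of \eqref{eq:path} holds in integrated form on every subinterval of $[0,1]$. This integrated bound extends to all endpoints, by continuity of $V$, lower semicontinuity of $D$ and Fatou's lemma.

Take $(y,y')=(Y,Y')$. The last term of \eqref{eq:path} is then at most $\eta\delta$. By Lemma \ref{lem:mean}, the Lipschitz function $f(t)=\varsigma\,\E V(z_t,c)$ satisfies $f'\le-\eta\delta$ almost everywhere on $\{|f|\le\eta\}$. So $f$ cannot cross any level of $[-\eta,0]$ upwards.

Suppose $f(0)\le0$. If $f\le-\eta$ at some time, then $f(1)\le-\eta$. Otherwise $f$ stays in $(-\eta,0]$, and $f(1)\le-\eta\delta$. Since $\delta\le\log(b^*/b_*)$, we may take $\mu=\eta/\max\{1,\log(b^*/b_*)\}$.
\end{proof}

\begin{lemma}\label{lem:BR}
Under Assumption \ref{as:dom}, for each cost and each $Y$ there is exactly one stationary bid, and it is the unique best reply. If $\Delta(Y,Y')\le\rho$ almost surely, the best replies $b$ to $Y$ and $b'$ to $Y'$ satisfy $\Delta(b,b')\le q\rho$.
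\end{lemma}

\begin{proof}
Let $b$ and $b'$ be stationary against $Y$ and $Y'$, and put $\varsigma=\sign(b'-b)$. Then $\varsigma\,\E V(b,Y,c)\le0\le\varsigma\,\E V(b',Y',c)$. Lemma \ref{lem:key} forces $\Delta(b,b')\le q\rho$. The case $Y'=Y$, $\rho=0$ gives uniqueness. A best reply exists by compactness, and it is stationary.
\end{proof}

\subsection{Existence and uniqueness}

\begin{proof}[Proof of Theorem \ref{th:unique}]
By Lemma \ref{lem:key} with $\rho=0$, expected marginal profit is positive below the best reply and negative above it. So, for $b<\max\B^i$, the best reply of a type exceeds $b$ exactly when its expected marginal profit at $b$ is positive. The best reply to a profile is therefore measurable. It is a $q$-contraction by Lemma \ref{lem:BR}, and Banach's theorem gives a unique fixed point $\sigma_*$.

Given a mixed equilibrium, let $\rho$ be the least number such that every type almost surely bids within distance $\rho$ of its bid in $\sigma_*$. Lemma \ref{lem:BR} gives $\rho\le q\rho$, so $\rho=0$.
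\end{proof}

\subsection{Games with increasing differences}

\begin{proof}[Proof of Theorem \ref{th:ID}]
(a) At regular points, \eqref{eq:euler} equals the continuous function $-cK_b-kV$. Hence $D=-cK_b-kV$ everywhere. If $\E V=0$, then $\E D=-c\,\E K_b\ge0$. Equality would give $K_b=0$ almost surely, and then $\E V=\E K>0$. So $\E D>0$, and Lemma \ref{lem:mean} applies.

For (b) and (c), we first note that (H0) and (H1) imply
\begin{equation}\label{eq:pos}
K(b,y)>0\quad\text{whenever }b<\max\B^i.
\end{equation}
Otherwise $K(\cdot,y_0)$ vanishes on $[b,\max\B^i]$, where $y_0=\min\B^{-i}$. For $\alpha>1$ near $1$, $K(\cdot,\alpha y_0)$ then vanishes on $[\alpha b,\max\B^i]$. This contradicts strictly increasing differences.

(b) Let $(b,y)$ be interior, let $y'$ be close to $y$, and put $\alpha=e^{\Delta(y,y')}$. Since $V$ is nondecreasing in $y$ and in $c$,
\[
V(b,y',c)\le V(b,\alpha y,c)=V(b/\alpha,y,c/\alpha)\le V(b/\alpha,y,c)\le V(b,y,c)+C\Delta(y,y'),
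\]
with a uniform constant $C$. So $V$ is Lipschitz in the interior of $\B$. It is continuous up to the boundary, being locally a uniform limit of difference quotients of $\pi$. Using two distinct costs, we deduce that $K_b$ and $K$ are Lipschitz.

Euler's identity gives $V_b\le0$ almost everywhere, so $\pi$ is concave in $b$. If $K=K_b=0$ at $(b,y)$, then $\pi=V=0$ there, and $\pi(\cdot,y,\min\T^i)\le0$ on $\B^i$. This contradicts \eqref{eq:pos}. Hence (a) applies.

(c) We refine the scaling argument of \cite{HJ}. For $b_1<b_2$, define
\[
W(b_1,b_2,y)=\frac{K(b_1,y)-K(b_2,y)}{b_2-b_1}\ge0,\qquad S(b_1,b_2,y,c)=K(b_2,y)-(b_1-c)W.
\]
Thus $S$ is the slope of $\pi(\cdot,y,c)$ between $b_1$ and $b_2$. It is homogeneous of degree zero, nondecreasing in $c$, and nondecreasing in $y$ when $c\in\T^i$. For $c\in\T^i$, $\alpha\ge1$ and $y'\le\alpha y$, we claim that
\begin{equation}\label{eq:slope}
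S(\alpha b_1,\alpha b_2,y',c)\le S(b_1,b_2,y,c)
\end{equation}
whenever both sides are defined. If $\alpha y\in\B^{-i}$, the left side is at most $S(b_1,b_2,y,c/\alpha)$, and the claim follows. For interior $y$ and $y'$, apply this case $N$ times, with factor $\alpha^{1/N}$, along the geometric path from $y$ to $y'$, for $N$ large. Continuity gives the general case.

Let $\sigma,\sigma'$ be equilibria with $\alpha=\sup_{i,c}\sigma'^i(c)/\sigma^i(c)>1$. Take limits along a maximizing sequence. We obtain a seller $i$, a cost $c$ and a bid $b$ such that $b$ is a best reply to $Y=\sigma^{-i}$ and $\alpha b$ is a best reply to $Y'=\sigma'^{-i}\le\alpha Y$.

Since $b<\max\B^i$ is optimal, \eqref{eq:pos} gives $c<\max\B^i$. Both optimal profits are then positive, so $b>c$ and $\E K(\alpha b,Y')>0$. By (H2), $\sigma'^j\ge\sigma'^j(\min\T^j)>\min\B^j$ for all $j$. Hence $Y'/\beta\in\B^{-i}$ for some constant $\beta\in(1,\alpha)$.

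For $b_1<b$, set $S'=\E S(\alpha b_1,\alpha b,Y',c)\ge0$ and $W'=\E W(\alpha b_1,\alpha b,Y')\ge0$. By \eqref{eq:slope} and homogeneity,
\[
\E S(b_1,b,Y,c)\ge\E S(\alpha b_1/\beta,\alpha b/\beta,Y'/\beta,c)=S'+(\beta-1)c\,W'.
\]
Since $S'+b^*W'\ge\E K(\alpha b,Y')$, the right side is bounded below by a positive constant independent of $b_1$.

Moreover, $\E W(b_1,b,Y)\le2\max K/(b-c)$. This follows from the definition of $W$ if $b_1\le(b+c)/2$, and from $\E S(b_1,b,Y,c)\ge0$ otherwise. So, for $c'$ slightly below $c$, we have $\E S(b_1,b,Y,c')>0$ for all $b_1<b$. No best reply for $c'$ lies below $b$, which contradicts (H2). Thus $\sigma'\le\sigma$, and by symmetry $\sigma'=\sigma$.
\end{proof}

\section{Necessity of the condition}\label{sec:necessary}

A seller who violates the condition moves its bid by more than its rivals move theirs. We build standard sellers that transmit such a move between two copies of the seller.

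\begin{proof}[Proof of Theorem \ref{th:necessary}]
\emph{Step 1: two stationary bids.}
The violation gives a cost $c$, an interior bid $b$, and a random vector $Y$ with
\[
\E V(b,Y,c)=0>\E D(b,Y,c).
\]
Here $Y$ takes one or two interior values $y_k$, with probabilities $p_k$. A strict violation of \eqref{eq:D2} is an open condition. So, when there are two values, we may assume $y_1^j\ne y_2^j$ for every $j$.

We construct a bid $b'$ that is stationary against a vector $Y'$ taking values $y'_k$ with the same probabilities, and such that
\begin{equation}\label{eq:expand}
\Delta(y_k,y'_k)<\Delta(b,b'),\qquad\sign(y'^j_2-y'^j_1)=\sign(y_2^j-y_1^j).
\end{equation}
If some best reply $b'$ to $Y$ differs from $b$, take it, with $Y'=Y$.

Otherwise $b$ is the only best reply. Put $A=-b\,\E V_b$ and $G=\E\sum_jY^j|V_{y^j}|$, so that $0\le A<G$. Set $y'^j_k=y_k^j\exp\big(h\sign V_{y^j}(b,y_k,c)\big)$, and let $b'=be^\xi$ be a best reply to $Y'$. As $h\downarrow0$ we have $\xi\to0$, so $b'$ is interior. Its first-order condition reads
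\[
0=-A\xi+Gh+o(|\xi|+h).
\]
Hence $|\xi|>h$ for small $h$, which gives \eqref{eq:expand}. Exchanging the two configurations if necessary, we assume $b<b'$.

\emph{Step 2: the standard sellers.}
Fix a coordinate $j$ and drop it from the notation. Label the states so that $y_1<y_2$ and $y'_1<y'_2$. If there is only one state, omit everything indexed by $2$.

We construct a standard seller with bid $u$ in the interval of rival $j$, whose demand depends on two rival bids $(x,\hat x)$. With its cost $\kappa_k$ in state $k$, it will reply $y_k$ to $(b,b')$ and $y'_k$ to $(b',b)$. By \eqref{eq:expand}, we can choose thresholds with
\[
\frac{y'_k}{b'}<\rho_k<\frac{y_k}b,\qquad\frac{y_k}{b'}<\rho'_k<\frac{y'_k}b,\qquad\rho_2>\frac{y_1}b,\qquad\rho'_2>\frac{y'_1}b.
\]
Let $\phi(z)=(z^+)^3$, and take the kernel
\[
\tilde K(u,x,\hat x)=\frac{x+\hat x}u-\sum_k\alpha_k\,\phi\Big(\frac ux-\rho_k\Big)-\sum_k\alpha'_k\,\phi\Big(\frac u{\hat x}-\rho'_k\Big).
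\]
Its marginal profit at cost $\kappa$ is
\[
\tilde V=\kappa\,\frac{x+\hat x}{u^2}-\sum_k\alpha_k\,\psi(x,\rho_k)-\sum_k\alpha'_k\,\psi(\hat x,\rho'_k),
\]
where $\psi(x,\rho)=\phi(u/x-\rho)+\frac{u-\kappa}x\,\phi'(u/x-\rho)$. Take $\kappa_1=\epsilon^2$ and $\kappa_2=\epsilon$, with $\epsilon$ below all admissible bids. Then $\psi$ is nonincreasing in $x$, and positive exactly when $u/x>\rho$.

We require $\tilde V=0$ at $(u,x,\hat x,\kappa)=(y_k,b,b',\kappa_k)$ and at $(y'_k,b',b,\kappa_k)$. Call these equations $E_k$ and $E'_k$. They are linear in the coefficients, and the choice of thresholds makes them triangular:
\begin{itemize}
\item $E_1$ involves only $\alpha_1$, and $E'_1$ only $\alpha'_1$;
\item $E_2$ involves $\alpha_2$ but not $\alpha'_2$, and $E'_2$ involves $\alpha'_2$ but not $\alpha_2$.
\end{itemize}
As $\epsilon\to0$, all entries of the system stay bounded and the diagonal entries have positive limits. So $\alpha_1,\alpha'_1$ are positive and of order $\epsilon^2$, and then $\alpha_2,\alpha'_2$ are positive and of order $\epsilon$.

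For small $\epsilon$, the kernel $\tilde K$ is therefore positive. It is $C^2$, homogeneous of degree zero and decreasing in $u$. Both $\tilde K$ and $\tilde V$ are strictly increasing in $x$ and $\hat x$. The seller is standard, and by Lemma \ref{lem:BR} the prescribed bids are its best replies.

\emph{Step 3: the game.}
Take two copies $P$ and $\hat P$ of the given seller, each with a single type of cost $c$. The demand of $P$ depends on the bids of the sellers $R_1,\dots,R_m$ built in Step 2, for which $(x,\hat x)$ are the bids of $(P,\hat P)$. The demand of $\hat P$ depends on copies $\hat R_1,\dots,\hat R_m$, for which $(x,\hat x)$ are the bids of $(\hat P,P)$. Two independent states $k$ and $\hat k$, each with law $(p_k)$, fix the costs of the $R_j$ and of the $\hat R_j$.

Let $P$ bid $b$, let $\hat P$ bid $b'$, let $R_j$ bid $y^j_k$, and let $\hat R_j$ bid $y'^j_{\hat k}$. By Steps 1 and 2, every type is stationary, so this profile is a rest point. Exchanging hatted and unhatted sellers gives a second rest point, distinct from the first because $b\ne b'$. If the given profit is concave, the stationary bids of $P$ and $\hat P$ are best replies, and both profiles are equilibria.
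\end{proof}

\section{A dynamic that converges from every starting point}\label{sec:dynamic}

\subsection{Proof of Theorem \ref{th:dynamic}}

\begin{lemma}\label{lem:flow}
Under Assumption \ref{as:reg} alone, \eqref{eq:flow} has a unique solution from every profile.
\end{lemma}

\begin{proof}
We use the following result \cite[Chapter III]{Brezis}. For $x_0\in\B^i$ and $f\in C[0,T]$, the inclusion $\dot x\in f-N_{\B^i}(x)$, $x(0)=x_0$, has a unique absolutely continuous solution. Two such solutions satisfy
\[
|x(t)-\tilde x(t)|\le|x_0-\tilde x_0|+\int_0^t|f-\tilde f|.
\]
Consider the families of profiles $(\sigma_t)_{t\le T}$ that are continuous in $t$ for each type. Map such a family to the solutions with $x_0=\sigma^i_0(\theta)$ the prescribed initial bid and $f(t)=v^i_{\sigma_t}(\theta)$. The image is measurable in $\theta$, because the solution depends continuously on $(x_0,f)$. Since $V$ is Lipschitz, the map is a contraction for the complete metric $\sup_{t,i,\theta}e^{-at}|\sigma^i_t(\theta)-\tilde\sigma^i_t(\theta)|$ when $a$ is large. Its fixed point is the unique solution on $[0,T]$, and $T$ is arbitrary.
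\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dynamic}]
Take $q$ and $\mu$ from Lemma \ref{lem:key}, and set $\gamma=\mu/b^*$.

(a) Let $\rho(t)=\Delta(\sigma_t,\sigma_*)$ and $Q=\sup_{t\le T}e^{\gamma t}\rho(t)$. Fix a type, with current bid $x(t)$, equilibrium bid $x_*$ and current expected marginal profit $v(t)$. Put $\delta=\Delta(x,x_*)$ and $\varsigma=\sign(x-x_*)$.

When $e^{\gamma t}\delta(t)>qQ$, we have $\delta>q\rho$. Since $x_*$ is stationary against $\sigma_*$, Lemma \ref{lem:key} gives $\varsigma v\le-\mu\delta$. Every $\zeta\in N_{\B^i}(x)$ satisfies $\varsigma\zeta\ge0$. So, at almost all such times,
\[
\dot\delta=\varsigma\dot x/x\le\varsigma v/x\le-\gamma\delta.
\]
Thus $e^{\gamma t}\delta(t)$ is nonincreasing while it exceeds $qQ$, and it never exceeds $\max\{\rho(0),qQ\}$. The supremum over types and times gives $Q\le\max\{\rho(0),qQ\}$. Hence $Q\le\rho(0)$.

(b) Let $C$ be a Lipschitz constant of all the $V^i$ in $(b,y)$ for the metric $\Delta$. Put $h_0=(1-q)/(\gamma+C/b_*)$ and $\rho=\Delta(\sigma,\sigma_*)$. Consider a type with current bid $x$, expected marginal profit $v$, and new bid $x^+\ne x_*$. Set $\varsigma=\sign(x^+-x_*)$ and $\delta=\varsigma\log(x/x_*)\le\rho$.

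The projection satisfies $\varsigma(x^+-x)\le h\varsigma v$. By the mean value theorem, for some $\xi\in[b_*,b^*]$,
\[
\Delta(x^+,x_*)\le\delta+h\varsigma v/\xi.
\]
If $\delta>q\rho$, Lemma \ref{lem:key} bounds the right side by $(1-h\gamma)\delta$. Otherwise, stationarity of $x_*$ gives $\varsigma v\le C\rho$, and the right side is at most $(q+hC/b_*)\rho\le(1-h\gamma)\rho$.
\end{proof}

\subsection{Remarks}
The constants do not depend on the information structure. If the types are discretized, the step size and the bound on the number of steps given by Theorem \ref{th:dynamic}(b) are therefore independent of the mesh.

In the setting of Theorem \ref{th:ID}(a), $D=-cK_b-kV$. The constant $\eta$, and with it the rate $\gamma$, then involve no second derivative of the demand.

\section{Conclusion and open questions}
For bidding games with Lipschitz marginal profits, conditional dominance gives a unique and globally attracting equilibrium under all beliefs. Up to boundary cases, it is the weakest seller-by-seller condition on $C^2$ kernels that does so and admits the standard sellers.

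Several questions remain open. We do not decide the case of equality in \eqref{eq:D1} or \eqref{eq:D2}. Theorem \ref{th:necessary} does not exclude conditions that couple the sellers or restrict the prior. In the electricity market, we do not know the exact threshold when $rd>3/8$, nor when costs are required to be independent.

\end{document}
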